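# Perfect Secrecy and Its Price in Finite-Precision Compressive Cryptosystems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A one-time Gaussian sensing matrix reveals only the energy of a signal. We show that this property can hold exactly at finite precision. The matrix has symmetric i.i.d. entries of $N_b$ bits, and each measurement passes through a public randomized quantizer whose mean-square error is at most $D$ throughout its input range. Put $q=2^{N_b}\ge64$. For real $K$-sparse signals in the unit ball, equal-energy plaintexts can be given identically distributed ciphertexts with $D=O(K/q)$. For $K\ge3$ this is optimal, because exact secrecy forces the even parts of the quantizer's transition probabilities to be polynomials almost everywhere. If a distinguishability $e^{-L}$ per measurement is allowed, the optimal distortion is $\Theta(L/q^2)$ for uniformly sub-Gaussian entries, provided $K\ge C_0\ln^2(qK)$ and $C_0\le L\le qK/\ln(qK)$, where $C_0$ is an absolute constant. For larger finite $L$ and the same $K$, our bounds differ by a factor $O(\ln(qK))$.**

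***Index Terms*—Compressed sensing, finite precision, perfect secrecy, randomized quantization, converse bounds.**

## I. Introduction

### A. Motivation

In a compressive cryptosystem, the sensing matrix is the key and acquisition doubles as encryption. The theory rests on one identity: for a fresh Gaussian matrix $\Phi$, the law of $\Phi x$ depends on $x$ only through its energy [3]. A real device cannot store such a matrix.

Testa, Bianchi and Magli [1] studied what survives when each entry has $N_b$ bits. They regarded perfect secrecy as lost, since the entries are no longer Gaussian. For integer signals, they proved a distinguishability bound that decays exponentially in $N_b$ and grows with the sparsity. They also found that the measurements must be re-quantized, since their support may otherwise identify the plaintext. Their discussion ends with the resulting trade-off between secrecy and distortion, which they leave to the designer.

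This raises two questions. Can re-quantization remove the leakage altogether, at small distortion? How many bits does a given combination of secrecy and distortion require?

### B. Our contribution

We treat the re-quantizer as part of the design. It acts on one measurement at a time and may use local randomness, but it has no key. The entries are symmetric and i.i.d., the plaintexts are real $K$-sparse vectors of norm at most one, and $D$ is the worst mean-square error over the quantizer's whole input range. Let $q=2^{N_b}\ge64$.

1. **Perfect secrecy is attainable.** There is a system with $D\le 2^{14}K/q$ whose ciphertext law depends only on the energy (Theorem III.4). Its entries match many Gaussian moments, and its quantizer is sensitive to those moments only.
2. **The mechanism is forced.** For $K\ge3$, every system with this property works in essentially the same way and has $D\ge K/(20q)$, even if the $q$ levels are arbitrary reals (Theorem III.5). Hence, for $D\le1$, perfect secrecy costs $\log_2(K/D)+O(1)$ bits per entry.
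3. **The remaining trade-off is determined up to a logarithm, and usually up to a constant.** For distinguishability $e^{-L}$, the least distortion $D^*$ among sub-Gaussian $N_b$-bit systems satisfies
$$
c\,\frac{\min\{L,\;qK/\ln(qK)\}}{q^2}\le D^*\le C\,\frac{\min\{L,\;qK\}}{q^2}.\tag{1}
$$
The upper bound holds for all $K,L\ge1$ (Theorem III.6). The lower bound requires $K\ge C_0\ln^2(qK)$ and $L\ge C_0$ (Theorem III.10).

At fixed distortion, the achievable distinguishability is thus doubly exponentially small in $N_b$, uniformly in $K$. It becomes zero at a finite $N_b$.

### C. Relation to prior work

The secrecy of compressed sensing (CS) was first examined in [2], and the Gaussian identity is from [3]. Guarantees for Bernoulli and sparse matrices [4]–[6] are asymptotic or approximate. The closest work is [1]. Like the discrete Gaussian convolution theorems of lattice cryptography [8], it concerns integer combinations and leaves a positive error. Concealing the energy with an extra coordinate was proposed in [7].

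Wu and Verdú [9] used Gauss quadrature to imitate a Gaussian input observed in Gaussian noise. Ma, Wu and Yang [10] showed that, in that setting, approximating sub-Gaussian inputs within $e^{-L}$ at noise variance $D$ takes order $L/\sqrt D$ atoms, for $e^{-cL}\le D\le C$. There the channel is fixed. Designing it lowers the number of atoms to order $\sqrt{L/D}$ and makes zero leakage possible. It also means that a converse must cover every channel.

Several of our tools are classical. We use least-squares quadrature weights [11], the Fejér–Korovkin kernel [12], Lindeberg's replacement method, and the elimination of ridge functions familiar from the Darmois–Skitovich theorem [16]. That a finite ensemble can be exact for low-degree polynomials is the principle of spherical and unitary designs [13], [14]. Randomizing a quantizer to control its conditional statistics is the idea of dither [15].

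### D. Organization

Section II sets up the model, and Section III states the results. Section IV discusses their scope, and Section V concludes. The longer proofs are in the Appendix.

## II. Background

### A. Compressed sensing

For $K\le n$, the plaintexts form the set
$$\mathcal S_K=\{x\in\mathbb R^n:\|x\|_0\le K,\ \|x\|\le1\},$$
where $\|x\|$ is the Euclidean norm. The matrix $\Phi\in\mathbb R^{m\times n}$ has i.i.d. entries $\phi\sim\mu$. We write $Y_x=\sum_i\phi_ix_i$ for one measurement and $P_x$ for its law.

Throughout, $G$ is a standard Gaussian variable with density $\gamma$, and $c,C$ are positive absolute constants that may change between occurrences. For a signed measure $\nu$, we put $\|\nu\|=|\nu|(\mathbb R)$ and $\hat\nu(\omega)=\int e^{-i\omega y}d\nu(y)$. Also, $\operatorname{sinc}u=\sin u/u$.

### B. Finite-precision distributions

The law $\mu$ is always symmetric, finitely supported and of unit variance. Its largest atom is denoted by $a$.

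**Definition II.1.** *Let $q=2^{N_b}$. We call $\mu$ an $N_b$-bit law if it is supported on $\{j/\sigma:j\in\mathbb Z,\ |j|<q/2\}$ for some $\sigma>0$, and $\mathbb Ee^{\phi^2/4}\le2$.*

The last condition is the sub-Gaussian assumption used for recovery. It gives $\mathbb E\phi^{2j}\le4^jj!$, and hence
$$
\mathbb E\phi^4\le32,\qquad \Pr[\phi\ne0]\ge\tfrac1{32},\qquad \mathbb Ee^{uY_x}\le e^{2u^2\|x\|^2}.\tag{2}
$$

### C. Security model

As in [1], a new secret matrix is drawn for every plaintext. Each measurement lies in $[-a\sqrt K,a\sqrt K]$.

A *re-quantizer* is a public Markov kernel $W(z|y)$ from this interval to a finite set of reals. It is applied independently to each measurement, and its outputs form the ciphertext. Its internal randomness is known to neither the receiver nor the attacker. Its *distortion* is
$$D=\sup_{|y|\le a\sqrt K}\mathbb E[(Z-y)^2\mid y].$$

Distortion controls decryption. For an $N_b$-bit law and $m\ge CK\ln(en/K)$, with probability $1-2e^{-cm}$ the matrix has the following property [17, Ths. 6.12 and 9.2]. From measurements with error of norm at most $\zeta\sqrt m$, constrained $\ell_1$ minimization recovers any $K$-sparse signal within $C\zeta$. By Markov's inequality, the decrypted signal therefore satisfies
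$$
\|\hat x-x\|\le C\sqrt{D/\delta}\quad\text{with probability at least }1-\delta-2e^{-cm}.\tag{3}
$$

### D. Security metrics

**Definition II.2.** *The distinguishability per measurement is*
$$\theta=\sup\{\tfrac12\|WP_x-WP_{x'}\|:\ x,x'\in\mathcal S_K,\ \|x\|=\|x'\|\}.$$

For $m$ measurements, the worst-case advantage of a detector, in the sense of [1], [3], lies between $\theta$ and $m\theta$. In particular, $\theta=0$ means that the whole ciphertext reveals at most the energy.

We write $D^*(q,K,\varepsilon)$ for the infimum of $D$ over all $N_b$-bit laws and re-quantizers with $\theta\le\varepsilon$.

## III. Main results

### A. Preliminaries

A very small correction to a truncated discrete Gaussian makes its moments exactly Gaussian, up to an order proportional to $q$.

**Lemma III.1.** *Let $t$ be an integer with $2\le t\le q/32$, and let $\sigma=(q/2-1)/(7\sqrt t)$. There is an $N_b$-bit law $\mu_t$ with $a=7\sqrt t$ and rational probabilities*
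$$\Pr[\phi=j/\sigma]=\sigma^{-1}\gamma(j/\sigma)(1+\epsilon_j),\qquad|\epsilon_j|\le e^{-2t},\quad |j|<q/2,$$
*such that $\mathbb E\phi^k=\mathbb EG^k$ for all $k\le t$. Moreover, if $f$ is entire and $|f(z)|\le M(1+|z|^4)e^{\sigma|\operatorname{Im}z|}$, then*
$$|\mathbb Ef(\phi)-\mathbb Ef(G)|\le CMe^{-t}.\tag{4}$$

*Proof.* See Appendix, item 1. □

Next, an accurate quantizer can be made to respond to low-order moments only.

**Lemma III.2.** *For every integer $t\ge1$ and every $R>0$, there is a quantizer on $[-R,R]$ with at most $t+2$ outputs and distortion at most $\pi^2R^2/(t+2)^2$, whose transition probabilities are polynomials in $y$ of degree at most $t$.*

*Proof.* Put $M=t+2$ and $\alpha_k=\sqrt{2/M}\sin(\pi(k+1)/M)$ for $0\le k\le t$. Then $\sum\alpha_k^2=1$ and $\sum\alpha_k\alpha_{k+1}=\cos(\pi/M)$. Let $F(u)=|\sum_k\alpha_ke^{iku}|^2$ and $\vartheta_j=2\pi j/M$ for $0\le j<M$.

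On input $y=R\cos\vartheta$, choose the index $j$ with probability
$$\frac{F(\vartheta-\vartheta_j)+F(\vartheta+\vartheta_j)}{2M},$$
and output $R\cos\vartheta_j$. This probability is an even trigonometric polynomial of degree at most $t$ in $\vartheta$, so it is a polynomial of that degree in $y$.

Averaging over the $\vartheta_j$ integrates trigonometric polynomials of degree below $M$ exactly. Hence the probabilities sum to one. Since $(\cos\vartheta-\cos\vartheta_j)^2\le2-2\cos(\vartheta\mp\vartheta_j)$, the same fact bounds the distortion by $2R^2(1-\cos(\pi/M))\le\pi^2R^2/M^2$. □

For the converses, put $r_j=\mathbb E\phi^j/\mathbb EG^j$ for even $j$. For even $s\ge2$, call $\mu$ *$s$-Gaussian* if $|r_j-1|\le e^{-s}$ for all even $j\le s$. Every $\mu$ is $2$-Gaussian.

**Lemma III.3.**

*(a) Let $k\ge4$ be even and $0\le\tau\le c$. If $|\mathbb EY_x^k/\mathbb E\phi^k-1|\le\tau^k$ for every unit $x\in\mathbb R^3$, then $|r_j-1|\le(C\tau)^k$ for all even $j\le k$.*

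*(b) Let $\mu$ have at most $q$ atoms. If $r_2=\dots=r_k=1$, then $k\le2q-2$. If $\mu$ is $s$-Gaussian, then $s<4q$.*

*Proof.* See Appendix, item 2. □

### B. Perfect secrecy

**Theorem III.4.** *For every $q=2^{N_b}\ge64$ and $K\ge1$, there are an $N_b$-bit law and a re-quantizer with at most $q$ outputs such that*
$$\theta=0\qquad\text{and}\qquad D\le2^{14}K/q.$$

*Proof.* Take $t=q/32$, the law $\mu_t$, and the quantizer of Lemma III.2 with $R=7\sqrt{tK}$. For $k\le t$, the expansion of $\mathbb EY_x^k$ involves only moments of $\phi$ of order at most $t$. Thus $\mathbb EY_x^k=\|x\|^k\,\mathbb EG^k$.

Each probability $\Pr[Z=z\mid x]=\mathbb E\,W(z|Y_x)$ is a fixed linear combination of these moments, so it depends only on $\|x\|$. Finally, $D\le49\pi^2K/t\le2^{14}K/q$. □

**Corollary III.4.1.** *Append the coordinate $\sqrt{1-\|x\|^2}$ to each plaintext, as in [7], and use Theorem III.4 with sparsity $K+1$. Then the ciphertext has the same law for all $x\in\mathcal S_K$ and the decryption bound (3) holds. The key can be drawn uniformly from a finite set.*

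*Proof.* All extended plaintexts have unit energy, and the entry probabilities are rational. □

The next theorem shows that polynomial quantizers and matched moments are unavoidable. It assumes neither equispaced levels nor sub-Gaussian tails.

**Theorem III.5.** *Let $K\ge3$, and let $\mu$ be any symmetric unit-variance law with at most $q$ real atoms. Let $k\le 2q-2$ be the largest even integer with $r_2=\dots=r_k=1$.*

*If $\theta=0$, then for every output $z$ the function $W(z|y)+W(z|{-y})$ agrees almost everywhere on $[-a\sqrt K,a\sqrt K]$ with a polynomial of degree at most $k$. Moreover,*
$$D\ge\frac K{20q}.$$
*Conversely, if the agreement holds everywhere on this interval, then $\theta=0$.*

*Proof.* See Appendix, item 3. □

**Corollary III.5.1.** *For $K\ge3$ and $q\ge64$, we have $D^*(q,K,0)=\Theta(K/q)$. Also, a deterministic re-quantizer with $\theta=0$ takes at most two values outside a null set.*

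*Proof.* The first claim combines the two theorems. For the second, $W(z|y)+W(z|{-y})$ takes values in $\{0,1,2\}$, so its polynomial is constant. These constants sum to $2$ over $z$. □

### C. Positive distinguishability

**Theorem III.6.** *For $q\ge64$, $K\ge1$ and $L\ge1$,*
$$D^*(q,K,e^{-L})\le C\min\{L,qK\}/q^2.$$

*Proof.* See Appendix, item 4. □

The converse must exclude quantizers that exploit the fine structure of the discrete laws $P_x$ to cancel a coarse difference between them. Our method is to spend some plaintext coordinates on erasing that fine structure.

Fix an even Schwartz function $\kappa$ with $0\le\hat\kappa\le1$, $\hat\kappa=1$ on $[-1,1]$, and $\hat\kappa=0$ outside $[-2,2]$. Put $\kappa_\Omega(y)=\Omega\kappa(\Omega y)$. Extend $W$ to all real inputs by setting $Z=y$ outside its range. An accurate quantizer cannot hide a signed measure made mostly of low frequencies.

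**Lemma III.7.** *There is $c_0>0$ such that, if $D\le\Delta^2$ with $\Delta>0$ and $\Omega_0=c_0/\Delta$, then every finite signed measure $\nu$ satisfies*
$$\|\nu\|\le C\|W\nu\|+2\|\nu-\kappa_{\Omega_0}*\nu\|.$$

*Proof.* Translating $\kappa_{\Omega_0}$ by $v$ changes it by at most $\Omega_0\|\kappa'\|_1|v|$ in $L^1$. Since $\mathbb E[|Z-y|\mid y]\le\Delta$, we get $\|\kappa_{\Omega_0}*(W\nu-\nu)\|\le c_0\|\kappa'\|_1\|\nu\|$. Choose $c_0=1/(2\|\kappa'\|_1)$ and apply the triangle inequality. □

From now on, $\Lambda=\ln(qK)$ and $C_0$ is a sufficiently large absolute constant.

**Lemma III.8.** *Let $\mu$ be an $s$-Gaussian $N_b$-bit law, let $K\ge C_0\Lambda^2$, and let $1\le\ell\le sK/\Lambda$. There are a vector $x^*$ with $\|x^*\|_0\le K/4$ and $\frac14\le\|x^*\|^2\le\frac13$, and a symmetric probability measure $\rho$ of variance at most one, with the following properties.*

*(a) $\|\rho-\kappa_{\sqrt\ell}*\rho\|\le Ce^{-c\ell}$, and $\hat\rho(\omega)\ge\frac12e^{-\omega^2}$ for $|\omega|\le c\sqrt\ell$.*

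*(b) Let $\rho_\eta$ be $\rho$ scaled by $\eta\in(0,1]$. If $x,x'$ have at most $K/2$ nonzero entries and $\|x\|=\|x'\|\le1/\sqrt2$, then*
$$\|W((P_x-P_{x'})*\rho_\eta)\|\le128\,\theta.$$

*(c) $\displaystyle\int_{|\omega|\le(qK)^3}\big|\hat P_{x^*}(\omega)-e^{-\|x^*\|^2\omega^2/2}\big|\,d\omega\le Ce^{-cs}$.*

*Proof.* See Appendix, item 5. □

Thus nearly Gaussian moments give a good smoothing measure. In turn, secrecy after smoothing forces more moments to be nearly Gaussian.

**Lemma III.9.** *There is $\beta>0$ with the following property. Consider an $N_b$-bit system with $K\ge C_0\Lambda^2$, $D\le\Delta^2$ and $\theta\le e^{-L}$, where $\Delta>0$ and $L\ge1$. Let $s$ be the largest even integer for which $\mu$ is $s$-Gaussian, and put $\ell=\min\{L,sK/\Lambda\}$. Then*
$$s+2>\beta\min\{\ell,\sqrt\ell/\Delta\}.$$

*Proof.* See Appendix, item 6. □

**Theorem III.10.** *If $K\ge C_0\ln^2(qK)$ and $L\ge C_0$, then*
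$$D^*(q,K,e^{-L})\ge c\,\min\{L,\;qK/\ln(qK)\}/q^2.$$
*In particular, $D^*(q,K,e^{-L})=\Theta(L/q^2)$ if also $q\ge64$ and $L\le qK/\ln(qK)$.*

*Proof.* See Appendix, item 7. □

## IV. Discussion

In the range where Theorem III.10 is sharp, statistical secrecy takes $\frac12\log_2(L/D)+O(1)$ bits per entry. Perfect secrecy takes $\log_2(K/D)+O(1)$. One more bit of measurement resolution therefore costs one matrix bit in the first case and two in the second.

The constants have not been optimized, and much of the factor $2^{14}$ comes from our equispaced construction. The $q$-point Gauss–Hermite law matches $2q-1$ moments and has $a\le2\sqrt q$. With those real levels, Lemma III.2 gives $\theta=0$ and $D\le\pi^2K/q$.

The proof of Theorem III.4 uses sparsity only to bound $|Y_x|$. Its secrecy guarantee thus covers all compressible signals with $\|x\|_1\le\sqrt K$. Integer plaintexts of norm at most $A$ are covered after division by $A$. When they are sparse and $D\le c\delta/A^2$, rounding recovers them exactly with the probability in (3).

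The converses concern symmetric i.i.d. entries, scalar re-quantizers that are accurate on their whole range, and secrecy at every energy up to one. They do not cover dependent entries, vector quantizers, or distortion averaged over the input. Within the model, we have not determined the optimum for $\varepsilon>0$ when $K<C_0\Lambda^2$ or $L<C_0$. A gap of at most $O(\Lambda)$ also remains when $qK/\Lambda<L<\infty$.

## V. Conclusions

Finite precision is compatible with the exact secrecy of Gaussian one-time sensing. A corrected discrete Gaussian matrix and a keyless polynomial quantizer achieve it for every real sparse plaintext in the unit ball. In the model studied here and for $K\ge3$, this structure is necessary, and the construction uses the least possible precision up to an additive constant number of bits.

## Appendix

### 1) Proof of Lemma III.1

Note that $\sigma\ge2\sqrt t$. Put $w_j=\sigma^{-1}\gamma(j/\sigma)$ and $\xi_l=2\pi\sigma l$. For an entire function $f$ of exponential type, Poisson summation and a contour shift give
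$$\sum_{j\in\mathbb Z}w_jf(j/\sigma)=\sum_{l\in\mathbb Z}e^{-\xi_l^2/2}\,\mathbb Ef(G-i\xi_l).\tag{5}$$

Let $H_k$ be the Hermite polynomials, orthonormal for $\gamma$. We have $H_k'=\sqrt kH_{k-1}$ and $|H_k(0)|\le1$. The coefficient of $z^j$ in $H_k$ is therefore at most $k^{j/2}/j!$ in modulus, and
$$|H_k(z)|\le e^{\sqrt k|z|}.\tag{6}$$

Apply (5) to $f=H_kH_{k'}$ with $k,k'\le t$. Each term with $l\ne0$ has modulus at most
$$2\exp(-\xi_l^2/2+2\sqrt t\,|\xi_l|+2t)\le2e^{-51tl^2}.$$
The terms with $|j|\ge q/2$ contribute at most
$$2\int_{7\sqrt t}^\infty\gamma(y)e^{2\sqrt t\,y}\,dy\le e^{-10.5t}.$$
Hence the matrix $\Gamma_{kk'}=\sum_{|j|<q/2}w_jH_k(j/\sigma)H_{k'}(j/\sigma)$, $0\le k,k'\le t$, differs from the identity by at most $2e^{-10.5t}$ in each entry.

Let $e_0=(1,0,\dots,0)^{\mathsf T}$. By a Neumann series, the solution of $\Gamma(e_0+v)=e_0$ satisfies $\|v\|_1\le4(t+1)e^{-10.5t}$. Set
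$$\epsilon_j=\sum_kv_kH_k(j/\sigma).$$
By (6), $|\epsilon_j|\le4(t+1)e^{-3.5t}<e^{-2t}$. The weights $w_j(1+\epsilon_j)$ are positive and integrate $H_0,\dots,H_t$ exactly. They are symmetric because $\Gamma$ preserves parity. Also,
$$\mathbb Ee^{\phi^2/4}\le(1+e^{-4})\big(\sqrt2+1/(\sigma\sqrt{2\pi})\big)<2.$$

Since $\sigma^2$ is rational, the symmetry and moment conditions form a rational linear system. Its rational solutions are dense among its real solutions, and the inequalities above are strict. We may therefore take the weights rational.

For (4), apply (5) to the given $f$. The terms with $l\ne0$ are at most $CM(1+\xi_l^4)e^{-\xi_l^2/2+\sigma|\xi_l|}$, and their sum is at most $CMe^{-t}$. The truncation at $7\sqrt t$ and the corrections $\epsilon_j$ each contribute at most $CMe^{-t}$. □

### 2) Proof of Lemma III.3

(a) The homogeneous polynomial $\mathbb EY_x^k/\mathbb E\phi^k-\|x\|^k$ is bounded by $\tau^k$ on $[-\frac12,\frac12]^3$. Expanding it in Chebyshev polynomials shows that its coefficients are at most $(C\tau)^k$. For even $i,j,l$ with sum $k$, the coefficient of $x_1^ix_2^jx_3^l$ is
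$$\binom{k/2}{i/2,\,j/2,\,l/2}\Big(\frac{r_ir_jr_l}{r_k}-1\Big).$$
Compare the triples $(j,2,k-j-2)$ and $(j+2,0,k-j-2)$. As $r_0=r_2=1$, we obtain $|r_{j+2}/r_j-1|\le(C\tau)^k$. Multiplying at most $k/2$ such ratios proves the claim.

(b) Take a polynomial $V$ of degree at most $q$ that vanishes on the atoms and has $\mathbb EV(G)^2=1$. Since $\mathbb EV(\phi)^2=0$, the moments cannot all agree up to order $2q$.

Let $V^*$ be obtained from $V$ by taking the absolute value of each coefficient. The coefficient bound behind (6) gives $V^*(|y|)\le\sqrt{q+1}\,e^{\sqrt q|y|}$. If $\mu$ were $s$-Gaussian with $s\ge4q$, then
$$1=\mathbb EV(G)^2-\mathbb EV(\phi)^2\le e^{-s}\,\mathbb EV^*(|G|)^2\le2(q+1)e^{2q-s}<1,$$
which is impossible. □

### 3) Proof of Theorem III.5

The last assertion follows as in Theorem III.4, since $P_x$ is symmetric. Now assume $\theta=0$ and put $h(y)=W(z|y)+W(z|{-y})$. Then $F(x)=\mathbb Eh(Y_x)$ is radial on the unit ball of $\mathbb R^K$.

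*Step 1: $h$ is a polynomial almost everywhere on $[-a,a]$.* Restrict $F$ to the open unit disc of $\mathbb R^2$. Grouping the atoms of $\mu\otimes\mu$ by lines through the origin gives
$$F(x)=\text{const}+\sum_uf_u(\langle u,x\rangle),$$
with finitely many pairwise non-parallel unit vectors $u$ and bounded functions $f_u$. The angular derivative of $F$ vanishes, so in the sense of distributions
$$\sum_u\langle u^\perp,x\rangle f_u'(\langle u,x\rangle)=0.$$

Fix one direction $v$. The operator $\partial_{u^\perp}^2$ annihilates the term indexed by $u$. Apply $\prod_{u\ne v}\partial_{u^\perp}^2$, of order $d$ say, and then $\partial_{v^\perp}$. What remains is
$$\prod_{u\ne v}\langle u^\perp,v\rangle^2\cdot f_v^{(d+1)}(\langle v,x\rangle)=0.$$
Thus $f_v$ is almost everywhere a polynomial on $(-1,1)$.

Let $a_0$ be the smallest positive atom, and take $v$ parallel to $(a,a_0)$. The only nonzero atoms of $\mu\otimes\mu$ on this line are $\pm(a,a_0)$. So $f_v(y)$ is a positive multiple of $h(y\sqrt{a^2+a_0^2})$. Consequently $h=V$ almost everywhere on $[-a,a]$, for an even polynomial $V$.

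*Step 2: the degree.* Let $\tilde V$ equal $V$, except that $\tilde V(0)=h(0)$. For a unit vector $x\in\mathbb R^K$ and $\lambda>0$,
$$\mathbb E\tilde V(\lambda Y_x)=\mathbb EV(\lambda Y_x)+(h(0)-V(0))\Pr[Y_x=0]$$
is a polynomial in $\lambda$. It equals $F(\lambda x)$ for almost every small $\lambda$, so it does not depend on $x$.

If $\deg V\ge4$, the leading coefficient shows that $\mathbb EY_x^{\deg V}$ is constant on the unit sphere. Lemma III.3(a) with $\tau=0$ gives $\deg V\le k$. The same bound is trivial if $\deg V\le2$.

*Step 3: the whole range.* Put $R=a\sqrt K$ and $h_1=h-\tilde V$. Then $h_1$ vanishes at zero and almost everywhere on $[-a,a]$. For $x=K^{-1/2}(1,\dots,1)$, Step 2 gives
$$\mathbb Eh_1(\lambda Y_x)=\mathbb Eh_1(\lambda\phi)=0\qquad\text{for almost every }\lambda\in(0,1).$$
The largest value of $|Y_x|$ is $R$, and all its other values are at most $\chi R$ for some $\chi\in(0,1)$. Hence, if $h_1=0$ almost everywhere on $[0,r]$, the same holds on $[0,\min\{r/\chi,R\}]$. Iterating gives $h=V$ almost everywhere on $[-R,R]$.

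*Step 4: the distortion.* Let $\omega>0$ satisfy $\omega\sqrt D<1$. The even part of $\mathbb E[\cos\omega Z\mid y]$ is within $\omega\sqrt D$ of $\cos\omega y$. It agrees almost everywhere with a polynomial of degree at most $k$, which by continuity obeys the same bound throughout $[-R,R]$.

This polynomial alternates in sign at the multiples of $\pi/\omega$. Therefore $2\lfloor\omega R/\pi\rfloor\le k$, and so $\omega\le\pi(k+2)/(2R)$. Also, $a^2\ge\mathbb E\phi^k/\mathbb E\phi^{k-2}=k-1$. Using $2\le k\le2q-2$, we conclude that
$$D\ge\frac{4K(k-1)}{\pi^2(k+2)^2}\ge\frac K{2\pi^2q}\ge\frac K{20q}.\qquad\square$$

### 4) Proof of Theorem III.6

By Theorem III.4, it suffices to achieve $D\le CL/q^2$. For a set $A$ of outputs, write $h(y)=W(A|y)$. Let $C_1$ be a large integer constant.

*Case 1: $t=\lceil L\rceil+C_1\le q/32$.* Use $\mu_t$. Let $w$ be the probability density proportional to $\operatorname{sinc}^4$. Its spectrum lies in $[-4,4]$, so $\sum_jw(u-j)=1$ by Poisson summation.

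On input $y$, output $4j/\sigma$ with probability $w(\sigma y/4-j)$. The distortion is at most $C/\sigma^2\le CL/q^2$. Clipping the output to $[-a\sqrt K,a\sqrt K]$ makes the alphabet finite and increases neither $D$ nor $\theta$, so we may analyze the unclipped kernel. Its function $h$ is bounded by one and has spectrum in $[-\sigma,\sigma]$.

Order the nonzero coordinates by decreasing modulus, let the $G_j$ be independent standard Gaussians, and put
$$f_i(y)=\mathbb Eh\Big(\sum_{j<i}x_jG_j+x_iy+\sum_{j>i}x_j\phi_j\Big).$$
Then
$$\mathbb Eh(Y_x)-\mathbb Eh(\|x\|G)=\sum_i\big(\mathbb Ef_i(\phi)-\mathbb Ef_i(G)\big).$$
Each $f_i$ is bounded by one on the real line and has exponential type at most $\sigma$. The first term is at most $Ce^{-t}$ by (4).

For $i\ge2$, the Gaussian part has variance at least $(i-1)x_i^2$. Differentiating its density gives $\|f_i^{(4)}\|_\infty\le C/(i-1)^2$. After subtracting its cubic Taylor polynomial, $f_i$ is thus bounded by $C(i-1)^{-2}|z|^4e^{\sigma|\operatorname{Im}z|}$. The first three moments of $\phi$ and $G$ agree, so (4) bounds the $i$th term by $Ce^{-t}/(i-1)^2$. Summing gives $\theta\le Ce^{-t}\le e^{-L}$.

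*Case 2: otherwise.* Now $q\le CL$. Use $\mu_t$ with $t=q/32$, and put $R^2=8(t+L+2)$. Apply Lemma III.2 to inputs in $[-R,R]$, and round any other input to the nearest multiple of $R/t$. Then $D\le\pi^2R^2/t^2\le CL/q^2$.

Let $V$ be the polynomial of degree at most $t$ that equals $h$ on $[-R,R]$. For $|y|>R$, Chebyshev's extremal growth bound, applied to $V-\frac12$, gives
$$|h(y)-V(y)|\le(2|y|/R)^t\le e^{t|y|/R}\le e^{R|y|/4-R^2/4+t}.$$
By (2), $\mathbb E|h(Y_x)-V(Y_x)|\le2e^{t-R^2/8}$. Since $\mathbb EV(Y_x)$ depends only on $\|x\|$, we get $\theta\le4e^{-L-2}\le e^{-L}$. □

### 5) Proof of Lemma III.8

We use the inequality
$$\|f\|_1\le C\|\hat f\|_2^{2/3}\,\|yf\|_1^{1/3}.\tag{7}$$
It follows from $\|f\|_1\le\sqrt{2A}\,\|f\|_2+\|yf\|_1/A$ by optimizing over $A$.

*Low frequencies.* For a unit vector $x$ and even $j\le s$, the ratio $\mathbb EY_x^j/\mathbb EG^j$ is a convex combination of products of at most $s/2$ numbers $r_i$ with $i\le s$. It is therefore within $se^{-s}$ of one. Taylor's formula and (2) give, for $|u|\le c_1\sqrt s$ with $c_1$ small,
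$$|\hat P_x(u)-e^{-u^2/2}|\le se^{-s}e^{u^2/2}+(C|u|/\sqrt s)^s\le Ce^{-s/2}.\tag{8}$$
After decreasing $c_1$, we also have
$$e^{-u^2}\le\hat\mu(u)\le e^{-u^2/4}\qquad(|u|\le c_1\sqrt s).\tag{9}$$
Indeed, in a fixed neighborhood of zero this follows from $\mathbb E\phi^4\le32$. Outside that neighborhood it follows from (8), because $e^{-s/2}\le e^{-u^2/(2c_1^2)}$.

*Intermediate frequencies.* Put $J=\lceil4\log_2(qK)\rceil$ and $K'=\lfloor K/(4J)\rfloor$, so that $K'\ge cK/\Lambda$. For each $j=1,\dots,J$, give $x^*$ exactly $K'$ coordinates equal to $2^{-j}/\sqrt{K'}$. Then $x^*$ has the stated sparsity and norm, and
$$\hat P_{x^*}(\omega)=\prod_{j=1}^J\hat\mu\big(2^{-j}\omega/\sqrt{K'}\big)^{K'}.$$
For $|\omega|\le2c_1\sqrt{sK'}$, (9) places this product between $e^{-\omega^2/3}$ and $e^{-\omega^2/16}$. For larger $|\omega|\le(qK)^3$, one of the arguments has modulus in $[c_1\sqrt s/2,c_1\sqrt s]$. Consequently
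$$|\hat P_{x^*}(\omega)|\le e^{-\omega^2/16}+e^{-csK'}\qquad(|\omega|\le(qK)^3).\tag{10}$$
Since $K'\ge cC_0\Lambda$, a factor $(qK)^3$ can be absorbed into $e^{-csK'}$ by halving $c$. Thus (8) and (10) prove (c).

*High frequencies.* Let $N=4qK$, so that $N\ge sK'$ by Lemma III.3(b). Let $X$ be the mean of $N$ independent uniform variables on $[1/N,2/N]$. Let $\phi'$ have the law of $\phi$ conditioned on $\phi\ne0$. Define $\rho$ as the law of $Y_{x^*}+X\phi'$, with all variables independent. By (2), $\mathbb E\phi'^2\le32$, so $\rho$ has variance at most one.

Unit variance forces $\sigma\le q/2$, and hence $|\phi'|\ge2/q$. For $|\omega|\ge(qK)^3$ this gives
$$|\mathbb Ee^{-i\omega X\phi'}|\le\Big(\frac{qN^2}{|\omega|}\Big)^N\le\Big(\frac{(qK)^3}{2|\omega|}\Big)^N.$$
Together with (10), we obtain $\int_{|\omega|\ge\sqrt\ell}|\hat\rho|^2\le Ce^{-c\ell}$. Applying (7) to $\rho-\kappa_{\sqrt\ell}*\rho$ proves the first part of (a).

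For $|\omega|\le2c_1\sqrt{sK'}$ we have $\mathbb E\cos(\omega X\phi')\ge1-64\omega^2/N^2\ge\frac12$. With the lower bound on $\hat P_{x^*}$, this proves the second part.

*Secrecy after smoothing.* By permutation invariance, we may assume that $x$ and $x'$ occupy the first $\lfloor K/2\rfloor$ coordinates. Let $p_0=\Pr[\phi=0]$. Then
$$P_x*\rho_\eta=\frac{\mathbb E_XP_{(x,\eta x^*,\eta X)}-p_0P_{(x,\eta x^*,0)}}{1-p_0},$$
and the same identity holds for $x'$. All the concatenated vectors lie in $\mathcal S_K$, and corresponding ones have equal norms. The norm in (b) is thus at most $2\theta(1+p_0)/(1-p_0)\le128\theta$. □

### 6) Proof of Lemma III.9

Put $d=s+2$ and suppose that $d\le\beta\min\{\ell,\sqrt\ell/\Delta\}$. We choose $\beta$ last. By the definition of $s$, the law $\mu$ is not $d$-Gaussian.

*Step 1: every higher moment leaks.* We claim that, for a small absolute $\tau>0$ and every even $k\in[d,\ell]$, some unit vector $x$ with $\|x\|_0\le K/2$ satisfies
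$$|\mathbb EY_x^k-\mathbb E\phi^k|\ge(\tau\sqrt k)^k.\tag{11}$$

Split $k$ into $M=\lceil k/s\rceil$ positive even parts $k_i\le s$. Then $M\le K/2$, $M\le k/2$ and $Ms\le2k$. Let $x$ have $M$ coordinates equal to $M^{-1/2}$.

All terms in the expansion of $\mathbb EY_x^k$ are nonnegative. Keep one of them, and use $r_{k_i}\ge\frac12$ and $\mathbb EG^j/j!\ge j^{-j/2}$ for even $j$. This gives
$$\mathbb EY_x^k\ge M^{-k/2}\,k!\,2^{-M}s^{-k/2}\ge\big(\sqrt k/(2e)\big)^k.$$

If (11) failed for every admissible $x$, we would have $\mathbb E\phi^k\ge(\sqrt k/6)^k$. Lemma III.3(a), with $6\tau$ in place of $\tau$, would then give $|r_j-1|\le e^{-k}\le e^{-d}$ for all even $j\le k$. So $\mu$ would be $d$-Gaussian, a contradiction.

*Step 2: the smoothed quantizer is nearly a polynomial.* Take $\rho$ from Lemma III.8. For a measurable $\psi$ with $|\psi|\le1$, let $h$ be the even part of $y\mapsto\mathbb E[\psi(Z)\mid y]$. Put $g=h*\rho$ and $U=g*\kappa_{\sqrt\ell}$.

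Then $\|g-U\|_\infty\le Ce^{-c\ell}$. The function $U$ is even, bounded by $C$, and has spectrum in $[-2\sqrt\ell,2\sqrt\ell]$. Hence $|U(z)|\le Ce^{2\sqrt\ell|\operatorname{Im}z|}$. By Bernstein's inequality, its Taylor coefficients satisfy $|U_k|\le C(2\sqrt\ell)^k/k!$.

For $x$ as in (11), consider the entire function
$$F(\lambda)=\mathbb EU(\lambda Y_x)-\mathbb EU(\lambda\phi).$$
Lemma III.8(b) gives $|F|\le Ce^{-c\ell}$ on $[-\frac12,\frac12]$, and (2) gives $|F|\le Ce^{8\ell}$ on the unit disc. In the disc slit along this segment, the harmonic measure of the circle tends to zero as $\lambda\to0$. By the two-constants theorem, $|F|\le Ce^{-c_2\ell}$ on a disc about zero whose radius is an absolute constant.

Cauchy's estimate and (11) now yield
$$|U_k|\le e^{-c_2\ell}(C/\sqrt k)^k\qquad(d\le k\le\ell).$$

Put $R=\beta_1\sqrt\ell$, with $\beta_1$ a small absolute constant. Since $(v/\sqrt k)^k\le e^{v^2}$ for $v\ge0$, we have
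$$|U_k|R^k\le2^{-k}e^{-c_2\ell+CR^2}\le2^{-k}e^{-c_2\ell/2}\qquad(d\le k\le\ell).$$
For $k>\ell$, Bernstein's bound gives $|U_k|R^k\le C(2e\beta_1)^k\le C2^{-k}$. Therefore $g$ is within $Ce^{-c\ell}$ of a polynomial of degree below $d$ on $[-R,R]$.

*Step 3: a hidden measure that must be visible.* Define $b$ by
$$\hat b(\omega)=\sin^d(u)\operatorname{sinc}^d(u),\qquad u=R\omega/(2d).$$
The function $b$ is a normalized $d$th finite difference of a B-spline. It is even and supported on $[-R,R]$, has $\|b\|_1\le1$, and annihilates polynomials of degree below $d$.

Put $\nu=b*\rho$. Since $\int\psi\,d(W\nu)=\int gb$, Step 2 gives
$$\|W\nu\|\le Ce^{-c\ell}\le Ce^{-cd/\beta}.$$

The frequency $\Omega_0=c_0/\Delta$ corresponds to $u_0=R\Omega_0/(2d)\ge\beta_1c_0/(2\beta)\ge1$. Rescale so that $u$ is the frequency variable. Then $b$ is supported on $[-2d,2d]$ and $|\hat b|\le|u|^{-d}$, so (7) gives
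$$\|\nu-\kappa_{\Omega_0}*\nu\|\le\|b-\kappa_{\Omega_0}*b\|_1\le Cu_0^{-d/3}.$$

At $\omega=2d/R$, we have $\omega\le c\sqrt\ell$ and $\omega^2\le d/4$ if $\beta$ is small. By Lemma III.8(a),
$$\|\nu\|\ge|\hat\nu(\omega)|\ge\tfrac12(\sin1)^{2d}e^{-d/4}\ge2^{-d-1}.$$
Lemma III.7 now gives $2^{-d-1}\le Ce^{-cd/\beta}+C(C\beta)^{d/3}$. For a sufficiently small absolute $\beta$, this is false for every $d\ge4$. □

### 7) Proof of Theorem III.10

By monotonicity, we may assume $L\le qK/\Lambda$. Suppose that $\theta\le e^{-L}$ and $D\le\Delta^2$, where $\Delta=\alpha\sqrt L/q$. We will reach a contradiction by choosing $\alpha$ small and then $C_0$ large. The constants $c,C$ below depend on neither choice.

*Step 1: many moments are nearly Gaussian.* Take $s$ and $\ell$ from Lemma III.9. Since $s<4q$, we have $\ell/L\ge\min\{1,s/q\}\ge s^2/(16q^2)$. Thus $\sqrt\ell/\Delta\ge s/(4\alpha)$.

For $\alpha\le\beta/8$, that lemma and $s+2\le2s$ force $2s>\beta\ell$. This excludes $\ell=sK/\Lambda$, because $\beta K/\Lambda\ge2$. Therefore
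$$\ell=L,\qquad s>\beta L/2,\qquad q>\beta L/8.$$
For small $\alpha$, it follows that $\Omega_0=c_0/\Delta\ge\sqrt L$.

*Step 2: two measurement laws agree at low frequencies.* Take $x^*$ and $\rho$ from Lemma III.8. Let $x$ have a single nonzero entry, equal to $\|x^*\|$. Put $\nu_0=P_x-P_{x^*}$ and $\eta=\sqrt L/\Omega_0\le1$. Lemmas III.7 and III.8(a),(b) give
$$\|\nu_0*\rho_\eta\|\le Ce^{-cL}.$$

Let $\Omega=\beta_2\Omega_0$, with $\beta_2$ a small absolute constant, and define $f$ by $\hat f(\omega)=\hat\kappa(\omega/\Omega)/\hat\rho(\eta\omega)$. In the variable $v=\eta\omega$, this multiplier is supported on $|v|\le2\beta_2\sqrt L$. On that interval, $1/\hat\rho\le2e^{4\beta_2^2L}$ and $|\hat\rho'|\le1$.

The standard bound $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$, applied in the variable $v$, gives $\|f\|_1\le CLe^{8\beta_2^2L}$. Since $\kappa_\Omega=f*\rho_\eta$, a small enough $\beta_2$ yields
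$$\|\kappa_\Omega*\nu_0\|\le Ce^{-cL}.\tag{12}$$

*Step 3: a test function that vanishes on all atoms.* Put
$$B=2\pi q/\Omega=2\pi\alpha\sqrt L/(\beta_2c_0).$$
For $C_0$ large we have $B\ge1$, and so $\Omega\le2\pi q\le(qK)^3$.

The $2q+1$ functions $S_j(y)=\operatorname{sinc}(\Omega y/2-j\pi)$, $|j|\le q$, are orthogonal with squared norm $2\pi/\Omega$. They also satisfy $\sum_jS_j^2\le1$. Their linear combinations that vanish on all atoms of $P_x$ form a space of dimension at least $q+1$.

Choose a basis $(f_i)$ of this space with orthonormal coefficient vectors, and put $T=\sum_if_i^2$. Then $0\le T\le\sum_jS_j^2\le1$, the spectrum of $T$ lies in $[-\Omega,\Omega]$, and
$$B+2\pi/\Omega\le\int T\le3B.$$
Each $S_j^2$ has integral at most $4/(\pi q\Omega)$ over $|y|>2B$. These tails sum to less than $2\pi/\Omega$, so $\int_{|y|\le2B}T\ge B$. As $\frac14\le\|x^*\|^2\le\frac13$, it follows that
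$$\mathbb ET(\|x^*\|G)\ge cBe^{-8B^2}.\tag{13}$$

On the other hand, $\int T\,dP_x=0$ and $T=T*\kappa_\Omega$, so (12) gives $\int T\,dP_{x^*}\le Ce^{-cL}$. Now use Parseval's identity with $|\hat T|\le3B$, Lemma III.8(c), and $s>\beta L/2$. We obtain
$$\mathbb ET(\|x^*\|G)\le CBe^{-cL}.\tag{14}$$
Since $B^2\le C\alpha^2L$, inequalities (13) and (14) are incompatible when $\alpha$ is small and $L\ge C_0$ is large. Hence $D>\alpha^2L/q^2$. The final assertion of the theorem follows from Theorem III.6. □
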